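# Kleinberg's Impossibility Returns under Noise—The Limits of Choosing the Number of Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen-Addad, Kanade and Mallmann-Trenn [7] avoid Kleinberg's impossibility theorem by demanding consistency only when the number $k$ of clusters stays the same. A procedure may thus escape a conflict by changing $k$. We ask how much this freedom can repair.

It cannot absorb noise. Every procedure satisfying their axioms has an input on the real line at which arbitrarily small perturbations change the clustering and leave $k$ unchanged. More generally, on $n$ points with a set $S$ of permitted values of $k$, the axioms are compatible with stability if and only if $S$ contains $1$ or $n$. Once a trivial answer is permitted, single linkage with the elbow rule tolerates noise up to a sharp factor of 2. Even then, a stable procedure that clusters all well-separated inputs must return every permitted non-trivial value of $k$ arbitrarily close to one of them.

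Nor can the choice of $k$ repair $k$-means or $k$-median. No selection rule returning between $2$ and $n-3$ clusters makes them satisfy the refined axiom, and $n-3$ is best possible.

## 1 Introduction

Kleinberg [10] proved that no clustering procedure is scale invariant, rich and consistent. Consistency says that the output survives any transformation that tightens its clusters and moves them apart. Such a transformation can create new structure, so Cohen-Addad, Kanade and Mallmann-Trenn [7] proposed *refined consistency*: the output may change, provided the number of clusters changes with it. They select this number from $\{2,\dots,n-1\}$ by the *elbow rule*, which maximizes the ratio $\mathrm{OPT}_{k-1}/\mathrm{OPT}_k$ of optimal costs. They show that single linkage then satisfies all three axioms, whereas $k$-means in the worst case does not.

The refined axiom lets a user treat $k$ as a warning light. As long as $k$ stays put, the clustering has stayed put. But distances are measured with error, and a transformation that is consistent up to a tiny error is not covered by the axiom. Can the guarantee be extended to cover it?

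For fixed $k$ it obviously cannot, since a non-constant procedure must jump somewhere. A procedure that chooses $k$ is in a different position. Near a tie between two clusterings of one size, it can move to another size at which there is no tie, and it has $n-2$ sizes to choose from. We will see that the elbow rule does exactly this for single linkage, at every size but one. In the same way, one might hope to rescue $k$-means by a rule that steers away from the values of $k$ at which it is about to behave inconsistently. We determine exactly when each of these two plans can succeed.

### 1.1 Our contributions

Let $S$ be the set of permitted numbers of clusters. Our negative results allow an arbitrary deterministic choice of $k\in S$, depending on the whole input. Both questions have the same answer: a set $S$ works only if one of its values already works alone.

**Noise.** Call a procedure *stable* if sufficiently small perturbations that preserve $k$ also preserve the clustering. Stability is compatible with the refined axioms if and only if $1\in S$ or $n\in S$ (Theorem 2.6). In words, the procedure must be allowed to abstain by returning a trivial partition. In particular, no procedure that is admissible in the sense of [7] is stable.

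**Abstention and its price.** Single linkage with the elbow rule needs to abstain only on some inputs where it would have merged a single pair. It then tolerates multiplicative noise of any factor below 2 (Theorem 3.4). Abstention does not remove the underlying obstruction, however. If a stable admissible procedure never abstains on well-separated inputs, then it returns every permitted non-trivial value of $k$ arbitrarily close to one such input (Theorem 4.4).

**Center-based objectives.** Some rule for choosing $k\in S\subseteq\{2,\dots,n-1\}$ makes $k$-means or $k$-median admissible if and only if $S$ contains $n-2$ or $n-1$. Here centers are data points, as in [7]. With centroids as centers, the condition is $n-1\in S$ (Theorem 4.5).

### 1.2 Related Work

Kleinberg's axioms become satisfiable if $k$ is fixed [10, 13], if they are imposed on quality measures [3], or if the output is a hierarchy [12]. Consistency properties of $k$-means have been obtained under clusterability assumptions in [7] and by Kłopotek [11]. The worst-case negative result for the refined axioms in [7] concerns the elbow rule alone. We know of no earlier result that quantifies over selection rules.

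The closest impossibility theorem about noise is due to Ackerman and Moore [1]. They show that perturbation robustness conflicts with replication invariance and a rule for clustering three points. Their notion of robustness makes no exception for a change of $k$, and handling that exception is the difficulty here. Carlsson and Mémoli [5] prove that the single-linkage dendrogram is stable, and Lemma 3.2 is an elementary statement in the same spirit. Our negative results show what is lost when one level of a hierarchy must be selected.

Lemma 4.2 adapts Kleinberg's scaling argument; the backbone property of [12] is a hierarchical counterpart. Our topological argument is modeled on the multi-player Hex theorem [9], with one player for each value of $k$. It uses the sphere formed by the partitions of a line into intervals, a standard cycle in the partition lattice [4]. Topology has been used in a similar role in social choice [2] and in replicable learning [6].

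**Organization of the paper:** Section 2 states the axioms and the main characterization. Section 3 gives the positive results and Section 4 the negative ones. Appendix A contains the remaining proofs.

**Preliminaries** Fix $n\ge3$. An *input* $d$ assigns a positive distance to each unordered pair of points of $[n]$. A *procedure* $f$ is any map from inputs to partitions of $[n]$. We write $|\mathcal P|$ for the number of parts of $\mathcal P$, its *size*, and call $\mathcal P$ *trivial* if $|\mathcal P|\in\{1,n\}$. A pair is an *inner* pair of $\mathcal P$ if it lies in one part, and a *cross* pair otherwise. Two partitions are *comparable* if one refines the other. Comparable partitions of the same size are equal.

A non-trivial partition is *$\lambda$-separated* in $d$ if every cross distance is at least $\lambda$ times every inner distance.

**Definition 1.1** (Center-based costs). *For $p\ge1$ let*

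$$\Gamma_p(\mathcal P)=\sum_{C\in\mathcal P}\min_{c\in C}\sum_{x\in C\setminus\{c\}}d(x,c)^p,\qquad \Gamma_{\rm cen}(\mathcal P)=\sum_{C\in\mathcal P}\frac1{|C|}\sum_{\{x,y\}\subseteq C}d(x,y)^2 .$$

Thus $\Gamma_1$ and $\Gamma_2$ are the $k$-median and $k$-means costs of [7]. On Euclidean inputs, $\Gamma_{\rm cen}$ is the $k$-means cost with centroids as centers.

## 2 An Axiomatic Result

Fix a non-empty $S\subseteq[n]$. For $\rho\ge1$, call $d'$ a *$(\mathcal P,\rho)$-transformation* of $d$ if $d'\le\rho d$ on the inner pairs of $\mathcal P$ and $d'\ge d/\rho$ on its cross pairs. For $\rho=1$ we call it *$\mathcal P$-consistent*.

**Axiom 2.1** (Scale Invariance). *$f(\alpha d)=f(d)$ for all $d$ and all $\alpha>0$.*

**Axiom 2.2** ($S$-Richness). *The outputs of $f$ are exactly the partitions whose size lies in $S$.*

**Axiom 2.3** (Refined Consistency [7]). *If $d'$ is an $f(d)$-consistent transformation of $d$ and $|f(d')|=|f(d)|$, then $f(d')=f(d)$.*

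A procedure satisfying these three axioms is *$S$-admissible*. The procedures of [7] never return trivial partitions, so their setting is $S=\{2,\dots,n-1\}$. We do not require $f$ to come from a cost function.

We formalize resistance to noise in two ways, a weak one for the negative results and a strong one for the positive results.

**Axiom 2.4** (Stability). *The procedure is stable at every input $d$. This means that for some $\rho>1$, which may depend on $d$, every $d'$ with $d/\rho\le d'\le\rho d$ and $|f(d')|=|f(d)|$ satisfies $f(d')=f(d)$.*

**Axiom 2.5** ($\rho$-Tolerance). *If $d'$ is an $(f(d),\rho)$-transformation of $d$, then $f(d')$ and $f(d)$ are comparable.*

For $\rho>1$, tolerance implies refined consistency and stability. It also implies the strengthening suggested in [7, Section 2], under which the clustering is refined when $k$ grows and coarsened when $k$ falls.

**Theorem 2.6.** *The following are equivalent.*

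1. *Some $S$-admissible procedure is stable.*
2. *For every $\rho>1$, some $S$-admissible procedure is $\rho$-tolerant.*
3. *$S$ contains $1$ or $n$.*

We have just noted that (2) implies (1). Proposition 3.3 shows that (3) implies (2). Lemma 4.2 and Theorem 4.3 show that (1) implies (3).

**Remark 2.7.** Connectedness of the input space does not explain the theorem. Without Axiom 2.3, the other axioms and stability can be met whenever $|S|\ge2$. Fix permitted partitions $\mathcal P_0,\mathcal P_1$ of different sizes. In the space of inputs modulo scaling, take disjoint closed balls, one for each permitted $\mathcal P$. Return $\mathcal P$ on the concentric ball of half the radius. If $|\mathcal P|=|\mathcal P_0|$, return $\mathcal P_1$ on the rest of the ball. Return $\mathcal P_0$ everywhere else.

## 3 Admissible Clustering Functions

### 3.1 Tolerance from Margins

**Definition 3.1** (Margin). *A non-trivial partition has margin $\gamma>1$ in $d$ if there is an $a>0$ such that each part is connected by pairs of length at most $a$ and every cross pair has length at least $\gamma a$.*

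Such a partition consists of the connected components of the pairs of length at most $a$. Every $\gamma$-separated partition has margin $\gamma$.

**Lemma 3.2.** *Let $\mathcal P$ have margin $\gamma$ in $d$, and let $\mathcal Q$ have margin $\gamma$ in $d'$. If $d'$ is a $(\mathcal P,\rho)$-transformation of $d$ with $\rho<\gamma$, then $\mathcal P$ and $\mathcal Q$ are comparable.*

*Proof.* Let $a$ and $a'$ witness the two margins, and suppose the partitions are incomparable. Since $\mathcal Q$ splits a part of $\mathcal P$, some inner pair $t$ of $\mathcal P$ with $d(t)\le a$ is a cross pair of $\mathcal Q$. Hence $\gamma a'\le d'(t)\le\rho a$. Likewise, some inner pair $s$ of $\mathcal Q$ with $d'(s)\le a'$ is a cross pair of $\mathcal P$. Hence $\gamma a/\rho\le d'(s)\le a'$. Together these give $\gamma^2\le\rho^2$, a contradiction. $\square$

**Proposition 3.3.** *Let $S$ contain $1$ or $n$, and let $\gamma>\rho>1$. There is a $\rho$-tolerant $S$-admissible procedure whose output is non-trivial whenever some partition with size in $S$ has margin $\gamma$.*

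*Proof.* By Lemma 3.2 with $d'=d$, the partitions with margin $\gamma$ form a chain. Return the coarsest one with size in $S$. If there is none, return a trivial partition with size in $S$. If both trivial partitions are permitted, use one for constant $d$ and the other for the remaining such inputs, which include small perturbations of a constant.

This procedure is scale invariant. It returns a permitted non-trivial $\mathcal P$ on the input with inner distances $1$ and cross distances $\gamma$, so it is $S$-rich. Trivial partitions are comparable with everything, so Lemma 3.2 gives tolerance. $\square$

### 3.2 Tolerance of Single Linkage

The elbow rule produces a margin without being given a parameter. Let $e_1\le\dots\le e_{n-1}$ be the edge lengths of a minimum spanning tree, and put $W_j=e_1+\dots+e_j$. The lightest spanning forest with $n-j$ components has weight $W_j$. So the procedure of [7] picks $j\in[n-2]$ maximizing $W_{j+1}/W_j$, say the least such $j$, and returns the components of the first $j$ edges.

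Let $\mathrm{SL}^*$ be this procedure with one change: if $j=1$ and $e_2<2e_1$, it returns all singletons.

**Theorem 3.4.** *$\mathrm{SL}^*$ is $\{2,\dots,n\}$-admissible and $\rho$-tolerant for every $\rho<2$. If $n\ge4$, it is not $\rho$-tolerant for any $\rho>2$.*

*Proof.* Let $R=W_{j+1}/W_j$ be the maximum ratio. Then $R\ge W_2/W_1\ge2$. If $j\ge2$, then also $W_{j-1}\ge W_j/R$, so

$$e_j=W_j-W_{j-1}\le\frac{R-1}{R}\,W_j=\frac{e_{j+1}}{R}\le\frac{e_{j+1}}2 .$$

If $j=1$ and the output is non-trivial, then $e_1\le e_2/2$ by definition. All cross distances are at least $e_{j+1}$, so every non-trivial output has margin 2. Lemma 3.2 gives tolerance, and hence refined consistency.

Scale invariance is clear. For richness, give a non-trivial $\mathcal P$ inner distances $1$ and cross distances $n$. The ratio at $j=n-|\mathcal P|$ is $1+n/j>2$ and all other ratios are at most 2, so the output is $\mathcal P$. A constant input yields all singletons.

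For $\rho>2$, take $n$ points on a line with consecutive gaps $(1,1,\rho)$ in one input and $(\rho,1,1)$ in another, followed in both by gaps of length $\rho$. Corresponding distances differ by a factor of at most $\rho$. Both inputs have $j=2$, and their non-singleton clusters are $\{1,2,3\}$ and $\{2,3,4\}$. The outputs are incomparable. $\square$

The proof shows that the unmodified procedure is stable wherever it returns at most $n-2$ clusters. It is tempting simply to forbid $k=n-1$. By Theorem 2.6, the instability would then reappear at another value of $k$.

**Remark 3.5.** Remark 3.2 of [7] asserts that a consistent transformation can only refine the output of single linkage. Coarsening also occurs. Four points on a line with gaps $(1,3,4)$ receive three clusters. Stretching the last gap to $20$ is a consistent transformation, after which they receive two. The two-sided statement in Axiom 2.5 is therefore needed.

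## 4 Inadmissibility

Our results on noise use only one consequence of the axioms.

**Definition 4.1** (Faithfulness). *A procedure is faithful if there is a $\lambda_0\ge1$ such that $f(d)=\mathcal P$ whenever $\mathcal P$ is $\lambda_0$-separated in $d$ and $|f(d)|=|\mathcal P|$.*

**Lemma 4.2.** *Every $S$-admissible procedure is faithful.*

*Proof.* For each non-trivial $\mathcal P$ with size in $S$, choose $d_{\mathcal P}$ with $f(d_{\mathcal P})=\mathcal P$. Let $\lambda_0$ be the largest of the ratios $\max d_{\mathcal P}/\min d_{\mathcal P}$.

Suppose $\mathcal P$ is $\lambda_0$-separated in $d$ and $|f(d)|=|\mathcal P|$. Let $c$ be the least cross distance in $d$. Rescale $d_{\mathcal P}$ so that its values lie in $[c/\lambda_0,c]$. Then $d$ is a $\mathcal P$-consistent transformation of it, so $f(d)=\mathcal P$. $\square$

Many inadmissible procedures are faithful too. Suppose $\mathcal P$ is $\lambda$-separated with largest inner distance $r$. Any other partition $\mathcal Q$ of the same size has a cluster meeting two parts of $\mathcal P$. Therefore

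$$\Gamma_p(\mathcal P)<nr^p,\quad \Gamma_p(\mathcal Q)\ge(\lambda r)^p,\qquad \Gamma_{\rm cen}(\mathcal P)<nr^2,\quad \Gamma_{\rm cen}(\mathcal Q)\ge(\lambda r)^2/n. \tag{1}$$

So every deterministic algorithm with a bounded approximation ratio for these costs is faithful, however $k$ is selected.

**Theorem 4.3.** *A faithful procedure that never returns a trivial partition is unstable at some input consisting of $n$ points on a line.*

The next theorem allows abstention, and assumes stability only on well-clusterable inputs. A *hierarchy* is a sequence $\mathcal Q_2,\dots,\mathcal Q_{n-1}$ with $|\mathcal Q_k|=k$ in which each partition refines the previous one.

**Theorem 4.4.** *Let $f$ be faithful, and let $S^*\neq\emptyset$ be the set of sizes of its non-trivial outputs. Fix any $\lambda\ge1$, and call an input clear if it has a $\lambda$-separated partition with size in $S^*$. Suppose that at every clear input $f$ is stable and returns a non-trivial partition.*

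*Then for every hierarchy there is a clear input $d$ on a line with the following property. For every $k\in S^*$, there are inputs arbitrarily close to $d$ on which $f$ returns $\mathcal Q_k$.*

The hypothesis is met by the procedures of Proposition 3.3, with $\lambda=\gamma$. Our last theorem involves no noise.

**Theorem 4.5.** *Let $\emptyset\ne S\subseteq\{2,\dots,n-1\}$. Call $f$ a $\Gamma$-procedure if $f(d)$ always minimizes $\Gamma$ among partitions of size $|f(d)|$.*

1. *For each $p\ge1$, an $S$-admissible $\Gamma_p$-procedure exists if and only if $n-2\in S$ or $n-1\in S$.*
2. *An $S$-admissible $\Gamma_{\rm cen}$-procedure exists if and only if $n-1\in S$.*

*In the negative cases, every $\Gamma$-procedure with output sizes in $S$ violates refined consistency on a pair of Euclidean inputs.*

### 4.1 Proof of Theorems 4.3 and 4.4

We encode $f$ as a continuous map with one coordinate for each number of clusters. Faithfulness determines the degree of this map, and stability prevents the map from vanishing.

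We use the Brouwer degree $\deg(h,\Omega,y)$ [8, Chapter 1]. It is defined for a bounded open $\Omega\subset\mathbb R^N$, a continuous $h:\overline\Omega\to\mathbb R^N$ and a point $y\notin h(\partial\Omega)$. It has the following properties.

- It is locally constant in $y$, and invariant under homotopies that avoid $y$ on $\partial\Omega$.
- It is zero if $h$ omits the value $y$.
- It is $\pm1$ if $y$ has exactly one preimage, near which $h$ is an invertible linear map.

**The inputs.** Let $S^*$ be the set of sizes of the non-trivial outputs of $f$. Fix a hierarchy and a number $\lambda\ge\lambda_0$. In Theorem 4.4, increasing $\lambda$ weakens the hypothesis and strengthens the conclusion, so this loses nothing.

Order the points along a line so that all clusters of the hierarchy are intervals. Number the $m=n-1$ gaps between consecutive points in the order in which the hierarchy cuts them, with the uncut gap last. For a non-empty $I\subsetneq[m]$, let $\mathcal P_I$ be the partition obtained by cutting the gaps in $I$. Then $|\mathcal P_I|=|I|+1$ and $\mathcal Q_k=\mathcal P_{[k-1]}$.

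Let $V=\{x\in\mathbb R^m:\sum_ix_i=0\}$, with the maximum norm. This space has dimension $n-2$. For $x\in V$, let $d_x$ be the input in which gap $i$ has length $\exp(x_i)$. Moving $x$ by at most $\varepsilon$ changes each distance by a factor of at most $\exp(\varepsilon)$. Put

$$s_I(x)=\min_{i\in I}x_i-\max_{i\notin I}x_i .$$

An inner distance of $\mathcal P_I$ is a sum of fewer than $n$ uncut gaps. So $\mathcal P_I$ is $\lambda$-separated in $d_x$ whenever $s_I(x)\ge\ln(n\lambda)$.

Let $T=\ln(n\lambda)+2$, and call $I$ *dominant* at $x$ if $s_I(x)\ge T$. In that case $\mathcal P_I$ is $\lambda$-separated in $d_y$ for every $y$ within distance 1 of $x$. Let

$$\Omega=\{x\in V:\max_ix_i-\min_ix_i<mT\}.$$

Every $x\in\partial\Omega$ has a dominant set, because two consecutive entries in its sorted list of coordinates differ by at least $T$.

**A reference map.** Index the coordinates of $\mathbb R^{n-2}$ by $k=2,\dots,n-1$, and define $g:V\to\mathbb R^{n-2}$ by $g_k=s_{[k-1]}$.

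**Claim 4.6.** *Let $I$ be dominant at $x$ and let $k=|I|+1$. Then $g_k(x)>0$ if $I=[k-1]$, and $g_k(x)<0$ otherwise. Moreover, $\deg(g,\Omega,0)=\pm1$.*

*Proof.* The case $I=[k-1]$ is immediate. Otherwise choose $i\in[k-1]\setminus I$ and $i'\in I\setminus[k-1]$. Then $g_k(x)\le x_i-x_{i'}<0$.

It follows that $g$ has no zero on $\partial\Omega$. So we may compute the degree at $(t,\dots,t)$ for small $t>0$. If all coordinates of $g(x)$ are positive, then $x_1>x_2>\dots>x_m$. On this open set $g_k(x)=x_{k-1}-x_k$, which defines an invertible linear map on $V$. Hence $(t,\dots,t)$ has exactly one preimage, which lies in $\Omega$, and the degree is $\pm1$. $\square$

**The map of the procedure.** For $k\in S^*$ let

$$Y_k^+=\{y\in V:f(d_y)=\mathcal Q_k\},\qquad Y_k^-=\{y\in V:|f(d_y)|=k,\ f(d_y)\ne\mathcal Q_k\}.$$

Fix $\delta\in(0,1]$. With the convention $\operatorname{dist}(x,\emptyset)=\infty$, define

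$$u_k(x)=\begin{cases}\min\{\delta,\operatorname{dist}(x,Y_k^-)\}-\min\{\delta,\operatorname{dist}(x,Y_k^+)\},&k\in S^*,\\ g_k(x),&k\notin S^*.\end{cases}$$

The map $u:V\to\mathbb R^{n-2}$ is continuous, however irregular $f$ is.

**Claim 4.7.** *If $f(d_x)$ is non-trivial and $f$ is stable at $d_x$, then $u(x)\ne0$.*

*Proof.* Let $k=|f(d_x)|$. The point $x$ lies in one of $Y_k^+$ and $Y_k^-$. By stability it has positive distance from the other. Hence $u_k(x)\ne0$. $\square$

**Claim 4.8.** *If $u$ has no zero on $\partial\Omega$, then $\deg(u,\Omega,0)=\pm1$.*

*Proof.* Let $x\in\partial\Omega$, let $I$ be dominant at $x$, and put $k=|I|+1$. We show that $u_k(x)g_k(x)\ge0$. This is clear if $k\notin S^*$.

Suppose $k\in S^*$. By faithfulness, the only partition of size $k$ that $f$ can return within distance 1 of $x$ is $\mathcal P_I$. If $I=[k-1]$, this gives $\operatorname{dist}(x,Y_k^-)\ge1$, so $u_k(x)\ge0$. Otherwise it gives $\operatorname{dist}(x,Y_k^+)\ge1$, so $u_k(x)\le0$. In both cases the sign agrees with Claim 4.6.

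Since $g_k(x)\ne0$, coordinate $k$ of $(1-t)u(x)+tg(x)$ is non-zero for $0<t\le1$. At $t=0$ the vector is non-zero by assumption. So $u$ and $g$ have the same degree. $\square$

*Proof of Theorem 4.3.* If $f$ were stable at every $d_x$, then $u$ would have no zero at all by Claim 4.7. Its degree would be $0$, contradicting Claim 4.8. $\square$

*Proof of Theorem 4.4.* Let $x\in\partial\Omega$ have dominant set $I$, and put $k=|I|+1$. If $k\notin S^*$, then $u_k(x)=g_k(x)\ne0$. If $k\in S^*$, then $d_x$ is clear and Claim 4.7 applies. So $u$ has no zero on $\partial\Omega$, and its degree is $\pm1$.

Let $v\ne0$ be the indicator vector of $S^*$. There is an $x_\delta\in\partial\Omega$ at which $u$ is a positive multiple of $v$. Otherwise $(1-t)u-tv$ would be a homotopy, without zeros on $\partial\Omega$, from $u$ to the constant map $-v$, which has degree $0$.

For $k\in S^*$ we have $u_k(x_\delta)>0$, and hence $\operatorname{dist}(x_\delta,Y_k^+)<\delta$. For $k\notin S^*$ we have $g_k(x_\delta)=0$. By compactness, the points $x_\delta$ have a limit point $x\in\partial\Omega$ as $\delta\to0$. It lies in the closure of $Y_k^+$ for every $k\in S^*$.

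Finally, $g_k(x)=0$ for all $k\notin S^*$. By Claim 4.6, a dominant set $I$ at $x$ must therefore have $|I|+1\in S^*$. So $d_x$ is clear. $\square$

**Remark 4.9.** With few clusters, the instability affects a constant fraction of the data. Suppose $f$ also accepts repeated points, is faithful on such inputs, never separates copies, and returns between $2$ and $K<n$ clusters. Divide the points into $K+1$ groups, each consisting of at least $\lfloor n/(K+1)\rfloor$ copies of one location. Theorem 4.3 applies to the induced procedure on the $K+1$ locations. So arbitrarily small noise leaves $k$ unchanged and moves a whole group, under any matching of the old clusters to the new ones.

### 4.2 Proof of Theorem 4.5

A counterexample for each $k$ is not enough, since a selection rule could dodge each one separately. We build one family of inputs, indexed by binary strings, in which dodging at one value of $k$ still leaves counterexamples for all later values.

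**Lemma 4.10.** *For every map $\kappa:\{0,1\}^q\to[q]$ there are $j\in[q]$ and strings $\sigma,\tau$ that first differ at position $j$ and satisfy $\kappa(\sigma)=\kappa(\tau)=j$.*

*Proof.* Suppose not, and build a string one bit at a time. Given $\sigma_1\dots\sigma_{j-1}$, at most one of its two one-bit extensions is a prefix of a string with value $j$. Choose $\sigma_j$ so that $\sigma_1\dots\sigma_j$ is not such a prefix. The resulting string can take no value in $[q]$. $\square$

For $\sigma\in\{0,1\}^q$ and $i\in[q]$, let $\theta_i$ be one plus the integer with binary digits $\sigma_1\dots\sigma_{i-1}$, most significant first. Put $B=10n^2$, $\epsilon_0=0$ and

$$t_i=B^i\theta_i,\qquad \epsilon_i=1-2\sigma_i,\qquad \eta_i=\epsilon_i-\epsilon_{i-1},\qquad t_{q+1}=H=2^qB^{q+1}.$$

Then $t_{i+1}\ge Bt_i$, $|\eta_i|\le2$ and $\eta_1+\dots+\eta_j=\epsilon_j$. We assign non-negative weights $w$ to pairs as follows. Unlisted pairs have weight $H$.

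| | $\Gamma_p$ | $\Gamma_{\rm cen}$ |
|---|---|---|
| Points | $a,b,x,y,z_1,\dots,z_q$ with $q=n-4$ | $a,x,y,z_1,\dots,z_q$ with $q=n-3$ |
| Fixed pairs | $w(ab)=1,\ w(bx)=2,\ w(xy)=3$ | $w(ax)=w(xy)=0$ |
| Pairs of weight $t_i$ | $az_i$ | $xz_i$, and $z_lz_i$ for $l<i$ |
| Switch pair of $z_i$ | $w(bz_i)=t_i+2\eta_i$ | $w(az_i)=2t_i+\sum_{l<i}t_l+\eta_i$ |
| Size $k_j$, for $j\in[q]$ | $n-2-j$ | $n-1-j$ |

The input is $d_\sigma=(M+w)^{1/p}$, with $p=2$ for $\Gamma_{\rm cen}$. Here $M$ is large and independent of $\sigma$. Each $d_\sigma$ is then close to a regular simplex, and hence Euclidean, since positive definiteness of a Gram matrix is an open condition.

**Claim 4.11.** *For each $j\in[q]$, the input $d_\sigma$ has a unique optimal partition of size $k_j$. In it, $z_{j+1},\dots,z_q$ are singletons. Let $A$ consist of all the other points except $x$ and $y$. The two remaining clusters are $A\cup\{x\}$ and $\{y\}$ for one value of $\sigma_j$, and $A$ and $\{x,y\}$ for the other.*

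The proof is in Appendix A. Now suppose that $S$ fails the condition of the theorem, so that $S\subseteq\{k_1,\dots,k_q\}$. Given a $\Gamma$-procedure $f$ with output sizes in $S$, define $\kappa(\sigma)$ by $|f(d_\sigma)|=k_{\kappa(\sigma)}$. Take $j,\sigma,\tau$ from Lemma 4.10, with $\sigma_j=0$. By Claim 4.11, $f(d_\sigma)$ and $f(d_\tau)$ are different partitions of the same size.

Passing from $\sigma$ to $\tau$ has the following effects.

- For $i<j$, neither $t_i$ nor $\eta_i$ changes.
- The value $t_j$ is unchanged and $\eta_j$ falls by 2. This shortens the switch pair of $z_j$, which lies in $A$ and is an inner pair of $f(d_\sigma)$.
- For $i>j$, the value $t_i$ rises by at least $B$, and $\eta_i$ changes by at most 4. So no pair containing $z_i$ gets shorter. All these pairs are cross pairs of $f(d_\sigma)$.

No other pair changes. Thus $d_\tau$ is an $f(d_\sigma)$-consistent transformation of $d_\sigma$, and refined consistency fails. The converse is the following claim, also proved in Appendix A.

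**Claim 4.12.** *If $S$ satisfies the condition of Theorem 4.5, then an $S$-admissible $\Gamma$-procedure exists.* $\square$

## A Missing Proofs

*Proof of Claim 4.11.* For every partition of size $k$, the constant $M$ contributes $(n-k)M$ to $\Gamma_p$ and $(n-k)M/2$ to $\Gamma_{\rm cen}$. We may therefore compute costs with $w$ in place of $d^p$. Let $U=t_1+\dots+t_j$, so that $U\le2t_j$.

*The cost $\Gamma_p$.* Serve $A$ from $a$, join $x$ with $y$, and leave the other points as singletons. This costs $U+4<t_{j+1}-4$. Every pair of weight $H$, and every pair containing some $z_i$ with $i>j$, has weight at least $t_{j+1}-4$. So an optimal solution never serves a point along such a pair. In particular $z_{j+1},\dots,z_q$ are singletons, which leaves two clusters for $A\cup\{x,y\}$.

The only usable pair at $y$ is $xy$, and the only usable pairs at $x$ are $bx$ and $xy$. There are thus three possibilities for the cluster of $y$.

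- It is $\{y\}$. The other cluster contains $a$ and $x$, so its center is $b$. The total cost is $U+3+2\epsilon_j$.
- It is $\{x,y\}$. Serving $A$ costs $U+1$ from $a$, and $U+1+2\epsilon_j$ from $b$. A center $z_i$ is usable only if $j=1$, and then costs $2t_1+2\eta_1>U+1$. The total cost is $U+4+\min\{0,2\epsilon_j\}$.
- It is $\{b,x,y\}$, with center $x$. The other cluster costs $U$, so the total cost is $U+5$.

If $\epsilon_j=1$, the three costs are $U+5$, $U+4$ and $U+5$. If $\epsilon_j=-1$, they are $U+1$, $U+2$ and $U+5$. This proves the claim for $\Gamma_p$.

*The cost $\Gamma_{\rm cen}$.* Write $w(C)$ for the total weight of the pairs in $C$. For $i\le j$, the term $t_i$ occurs in $w(A)$ with coefficient $(i-1)+2+(j-i)=j+1$. Hence

$$w(A)=(j+1)U+\epsilon_j,\qquad w(A\cup\{x\})=(j+2)U+\epsilon_j .$$

So the partition with clusters $A\cup\{x\}$ and $\{y\}$ costs $U+\epsilon_j/(j+2)$. The one with clusters $A$ and $\{x,y\}$ costs $U+\epsilon_j/(j+1)$. The first is strictly cheaper if $\epsilon_j=1$, and the second if $\epsilon_j=-1$.

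Any other partition of size $k_j$ joins $y$ with a point other than $x$, or puts some $z_i$ with $i>j$ in a non-singleton cluster. It then has an inner pair of weight at least $t_{j+1}$, and costs at least $t_{j+1}/n>U+1$. $\square$

*Proof of Claim 4.12.* Choose $k_0\in S\cap\{n-2,n-1\}$, with $k_0=n-1$ for $\Gamma_{\rm cen}$. If the input has an $n$-separated partition with size in $S\setminus\{k_0\}$, return the coarsest one. Otherwise, return the connected components of the $n-k_0$ shortest pairs, breaking ties by a fixed order on pairs.

This procedure is scale invariant. It returns any permitted $\mathcal P$ on the input with inner distances $1$ and cross distances $n$, so it is $S$-rich.

Its outputs are optimal. By (1), an $n$-separated partition is the unique optimum of its size. For size $n-1$, merging the closest pair is optimal for each of the costs. For size $n-2$, the cost $\Gamma_p$ charges for two distinct pairs. Any two pairs form either one star or two disjoint stars, so the two shortest pairs give an optimum.

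Finally, let $d'$ be an $f(d)$-consistent transformation of $d$ with $|f(d')|=|f(d)|$. If this size is not $k_0$, then $f(d)$ is still $n$-separated in $d'$. It is therefore the unique optimum of its size and equals $f(d')$. If the size is $k_0$, the pairs selected for $d$ still precede every cross pair of $f(d)$ in the order given by $d'$. So the pairs selected for $d'$ are inner pairs of $f(d)$. Then $f(d')$ refines $f(d)$ and has the same size, so the two are equal. $\square$
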